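# CONSTRAINED MARKOV DECISION PROCESSES WITH TOTAL COST CRITERIA: CONCENTRATED MIXED POLICIES AND DETERMINISTIC SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how well a single stationary-deterministic policy can replace a randomized one in a constrained Markov decision process (CMDP) with a countable state space and total expected cost criteria. With a transient stationary policy $w$ we associate one lottery over stationary-deterministic policies, which depends neither on the costs nor on the initial distribution. Suppose that the immediate costs are bounded and that the expected life time is at most $H$ for all policies and initial states. Then the lottery can be sampled with one simulated trajectory per state, and it reproduces the costs of $w$ in the mean. We prove that the cost of the policy that is drawn satisfies a Hoeffding inequality with variance parameter $\delta HR^2$. Here $R$ bounds the range of the total expected cost, and $\delta$ bounds the probability that $w$ visits any given state at which it randomizes. Hence some stationary-deterministic policy matches the objective and $K$ constraints within $R\sqrt{2\delta H\log(2K+2)}$, whatever the number of states. For fixed $H$ the order $\sqrt{\delta\log K}$ cannot be improved in general. We also treat uniform Lyapunov functions, and give upper bounds for nonnegative costs that cover transient models and countably many constraints.

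## 1 Introduction

An optimal policy for a CMDP has in general to randomize, and it may do so in two ways. A stationary policy tosses a new coin at each visit to a state. Such policies are obtained from the primal Linear Program (LP), see [2]. A mixed stationary-deterministic policy holds one lottery before the process starts, and then keeps the rule that was drawn. Altman [1] proved that these mixed policies suffice for total cost criteria. He described the optimal ones by a second LP, with one variable for each stationary-deterministic policy.

That LP controls only averages over the lottery. The rule that is actually drawn, and then used in every run of the system, may violate the constraints grossly. One would like a lottery whose *outcome* is, with high probability, nearly feasible and nearly optimal. It would also give an approximate solution of the CMDP among stationary-deterministic policies, a class over which exact optimization is NP-hard [11].

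We analyze the following lottery. Start from a stationary policy $w$ and treat the states one at a time. To treat $x$, simulate a trajectory from $x$ under the current policy, and fix at $x$ the action used at the *last* visit to $x$. We call this the last-exit lottery, and denote its outcome by $g$.

Assume for the moment that the immediate costs are bounded and the expected life time is at most $H$. Assume that, from each state, the total expected costs of any two policies differ by at most $R$. Fix an initial distribution $\beta$, and let $\delta$ bound the probability that $w$ ever visits any given state at which it randomizes. Our main result states that the total expected cost $C(\beta,g)$ has mean $C(\beta,w)$, and that

$$\mathbb P\big(|C(\beta,g)-C(\beta,w)|\ge\varepsilon\big)\le 2\exp\Big(-\frac{\varepsilon^2}{2\delta HR^2}\Big). \tag{1}$$

Thus, when $\delta H$ is small, one draw nearly satisfies a number of constraints that is exponential in $1/(\delta H)$. The constraints need not be known when the draw is made.

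The number $\delta$ concerns $w$ alone, and it can be bounded from the solution of the primal LP. Deterministic policies may still send all the probability through a single state. One action can then change the cost by $R$, so that bounded difference inequalities do not give (1). We use instead a property of the lottery: given its outcome on a finite set of states, the conditional mean cost is the cost of the policy that follows this outcome on the set and follows $w$ elsewhere. This leads to a recursion which bounds the moments of the cost by Gaussian moments.

Section 2 gives the model, and Section 3 the construction of the lottery. The concentration inequality is proved in Section 4, in a form that allows unbounded costs. Section 5 applies it to constrained control and adds a bound on relative errors. Section 6 contains lower bounds. The Appendix collects the facts on matrices that we need. We close this introduction with a review of related work.

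The sufficiency of finite mixtures has been extended to general state spaces by Feinberg and Rothblum [13], Piunovskiy and Zhang [17], and Dufour and Prieto-Rumeau [10]. These results concern means. The weights that split a stationary policy at one state are found in [13]. The fact that determinants make the cost a ratio of multilinear functions is used, for instance, by Attia and Oliu-Barton [3]. The last-exit rule is modelled on Wilson's algorithm for random spanning trees [20]. For finite models, Section 3 is largely a rearrangement of these ideas. To our knowledge, the concentration results of Sections 4 and 5 are new even for finite discounted models.

Feinberg and Piunovskiy [12] proved that stationary-deterministic policies suffice in uniformly absorbing MDPs whose initial and transition distributions are all atomless; see also [9]. Inequality (1) is a quantitative counterpart for discrete models, where everything is atomic. For finite models there are mixed integer programs [7, 8], and approximation schemes whose policies are deterministic but depend on the past [15]. One may also use the fact that a basic solution of the primal LP randomizes in at most $K$ states [2]. Fixing the actions there arbitrarily changes each cost by at most $K\delta R$, a bound that is void when $K\ge1/\delta$.

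For $H=1$ our lottery is the randomized rounding of Raghavan and Thompson [18]. When states can be revisited, independent rounding is biased (Example 6.1). For deterministic transitions, a stationary-deterministic policy is a confluent flow. Node congestion under independent rounding in acyclic graphs was studied in [6], and logarithmic congestion was achieved by other methods in [5]. In that special case, [5] can be much sharper than our Corollary 5.1. Finally, the idea of bounding a moment by conditioning on the variables in all factors but one is familiar from subgraph counts, see [14].

## 2 The model

The state space $\mathbf X$ is countable, and the actions at $x$ form a nonempty Borel space $\mathsf A(x)$. The transition probabilities $\mathcal P_{xay}$ are measurable in $a$, and $\sum_y\mathcal P_{xay}\le1$. With the remaining probability the process terminates. A discount factor $\alpha$ is included by multiplying $\mathcal P$ by $\alpha$. No compactness or continuity is assumed.

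We write $U$ for the set of all policies, which may be randomized and history dependent. A stationary policy $w$ uses a distribution $w_x$ on $\mathsf A(x)$ at each visit to $x$. The set of stationary-deterministic policies is $U_D=\prod_x\mathsf A(x)$, with the product $\sigma$-algebra. An initial distribution $\beta$ and a policy $u$ determine the law $P^u_\beta$ of the states and actions $(X_t,A_t)$, $1\le t\le T$. The life time $T\le\infty$ is the number of decisions. A subscript $x$ indicates a start at $x$.

For a measurable real immediate cost $c$, the total expected cost is

$$C(\beta,u)=E^u_\beta\sum_{t=1}^Tc(X_t,A_t).$$

The costs $D^k(\beta,u)$ are obtained in the same way from immediate costs $d^k$. The constrained problem **COP** is to minimize $C(\beta,u)$ subject to $D^k(\beta,u)\le V_k$, $k=1,\dots,K$.

Let $f(\beta,u;y)$ be the expected number of visits to $y$. Let $h_u(y)\le f(\beta,u;y)$ be the probability under $P^u_\beta$ of at least one visit. A stationary policy $w$ is *transient* if $f(x,w;x)<\infty$ for all $x$.

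Throughout, a stationary policy $w$ is fixed. We denote by $\mathbf X_r$ the set of states at which $w_x$ is not a Dirac measure, and by $\delta\in(0,1]$ any number such that

$$h_w(x)\le\delta\quad\text{for all }x\in\mathbf X_r.$$

**Definition 2.1** *(The three frameworks)*

(i) In the *transient framework*, $w$ is transient, $c\ge0$, $C(\beta,w)<\infty$, and $R(x):=\sup_{u\in U}C(x,u)$ is finite for all $x$.

(ii) In the *Lyapunov framework* there is a function $\mu:\mathbf X\to[1,\infty)$, with $\sum_x\beta(x)\mu(x)<\infty$, such that for all $x$, $a$ and $u$,

$$1+|c(x,a)|+\sum_y\mathcal P_{xay}\mu(y)\le\mu(x),\qquad \lim_{t\to\infty}E^u_x\,\mu(X_t)1\{T\ge t\}=0. \tag{2}$$

Here we set $R(x):=\sup_uC(x,u)-\inf_uC(x,u)$.

(iii) In the *bounded framework*, $c$ is bounded and $H:=\sup_{x,u}E^u_xT<\infty$. We define $R(x)$ as in (ii), and let $R>0$ be an upper bound on all the $R(x)$.

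The uniform Lyapunov functions of [1] satisfy (2). Iterating the inequality in (2) gives $E^u_x\sum_{t\le T}(1+|c(X_t,A_t)|)\le\mu(x)$, so every stationary policy is then transient. The bounded framework is a special case of the Lyapunov framework: take $\mu(x)=(1+\sup|c|)\sup_uE^u_xT$. It includes discounted problems with bounded costs, with $H\le1/(1-\alpha)$.

## 3 The last-exit lottery

Let $w$ be transient and let $F\subset\mathbf X$ be finite. For $a=(a_x)_{x\in F}$, let $w[a]$ be the stationary policy that uses $a_x$ at $x\in F$ and agrees with $w$ elsewhere. We write $w_F=\bigotimes_{x\in F}w_x$, and $g_F$ for the restriction of $g\in U_D$ to $F$.

For a stationary $u$ that agrees with $w$ outside $F$, define an $F\times F$ matrix $Q^F(u)$. Its $(x,y)$ entry is the probability, starting at $x$, that the process returns to $F$ and first does so at $y$. Row $x$ depends on $u$ only through $u_x$, and is the $u_x$-average of the rows given by single actions. Moreover,

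$$\sum_{n\ge0}[Q^F(u)^n]_{xy}=f(x,u;y),\qquad x,y\in F. \tag{3}$$

By Lemma 7.1, transience of $w$ gives $\det(I-Q^F(w))>0$. We may therefore define

$$\gamma_F(da)=\frac{\det(I-Q^F(w[a]))}{\det(I-Q^F(w))}\,w_F(da). \tag{4}$$

**Theorem 3.1** *(The lottery and its conditional means)*

*Let $w$ be transient.*

*(i) There is a unique probability $\gamma_w$ on $U_D$ whose marginal on every finite $F$ is $\gamma_F$.*

*Let $g$ have law $\gamma_w$, write $\mathbb P,\mathbb E$ for the corresponding probability and expectation, and let $F$ be finite (possibly empty).*

*(ii) For $x\notin F$, the conditional law of $g(x)$ given $g_F$ is the law of the action used at the last visit to $x$ by a trajectory that starts at $x$ and follows $w[g_F]$.*

*(iii) For every $\beta$ and every nonnegative cost,*

$$\mathbb E\,[C(\beta,g)\mid g_F]\le C(\beta,w[g_F])\quad\text{a.s.} \tag{5}$$

*(iv) In the Lyapunov framework, (5) holds with equality, for costs of arbitrary sign. In particular $\mathbb E\,C(\beta,g)=C(\beta,w)$.*

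Signed costs will be reduced to nonnegative ones by a standard shift, known as potential-based shaping [16].

**Lemma 3.1** *(Reduction to nonnegative costs)*

*Consider the Lyapunov framework. Let $\underline C(x)=\inf_uC(x,u)$ and $\overline C(x)=\sup_uC(x,u)$. There are two nonnegative immediate costs whose total expected costs are, for all $x$ and $u$,*

$$C(x,u)-\underline C(x)\qquad\text{and}\qquad \overline C(x)-C(x,u).$$

*Both are at most $R(x)\le2\mu(x)$.*

**Proof:** We have $|\underline C|\le\mu$. Put

$$c'(x,a)=c(x,a)+\sum_y\mathcal P_{xay}\underline C(y)-\underline C(x).$$

Using $a$ and then an $\varepsilon$-optimal policy from the next state shows that $c'\ge0$. By telescoping,

$$E^u_x\sum_{t\le n\wedge T}c'(X_t,A_t)=E^u_x\sum_{t\le n\wedge T}c(X_t,A_t)+E^u_x\,\underline C(X_{n+1})1\{T>n\}-\underline C(x).$$

The middle term on the right tends to zero by (2). This gives the first cost. The second is obtained by starting from $-c$. ■

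**Proof of Theorem 3.1:** (i) The determinant in the numerator of (4) is nonnegative and affine in each row (Lemma 7.1). Its integral with respect to $w_F$ is thus the denominator, and $\gamma_F$ is a probability.

Let $F'=F\cup E$, with $E$ finite and disjoint from $F$. For actions $a$ on $F$ and $b$ on $E$, write

$$M(a,b)=I-Q^{F'}(w[a,b]),\qquad M(a)=I-Q^{F'}(w[a]).$$

Then $\int\det M(a,b)\,w_E(db)=\det M(a)$.

If $u=w$ or $u=w[a]$, the $E\times E$ block of $Q^{F'}(u)$ is the same matrix $B$, and $\det(I-B)>0$ because $w$ is transient. By Lemma 7.1 (iv),

$$\det(I-Q^{F'}(u))=\det(I-B)\,\det(I-Q^F(u)).$$

The factor $\det(I-B)$ cancels in (4), so the marginal of $\gamma_{F'}$ on $F$ is $\gamma_F$. Kolmogorov's extension theorem gives (i).

The same calculation shows that $\det M(a)>0$ for $\gamma_F$-almost all $a$, and that the conditional law of $g_E$ given $g_F=a$ is

$$\frac{\det M(a,b)}{\det M(a)}\,w_E(db). \tag{6}$$

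(ii) Take $E=\{x\}$ and fix $a$ with $\det M(a)>0$. Let $r(b)$ be the probability of returning to $x$ when $b$ is used at $x$ and $w[a]$ is followed afterwards. Let $r=\int r(b)\,w_x(db)$.

The matrices $M(a,b)$ and $M(a)$ have the same $F\times F$ block, which is invertible by Lemma 7.1 (ii). Eliminating it by Lemma 7.1 (iv) shows that $r<1$ and that (6) equals

$$\frac{1-r(b)}{1-r}\,w_x(db)=\sum_{n\ge0}r^n(1-r(b))\,w_x(db).$$

The $n$th term is the probability of exactly $n$ returns, with the last action in $db$.

(iii) Let $\nu$ be the row vector whose $y$ entry is the probability under $P^w_\beta$ that the first visit to $F'$ is at $y$. It is the same for all policies that agree with $w$ outside $F'$. Let $C^{F'}(\beta,u)$ be the expected cost incurred at states of $F'$.

If $\det M(a,b)>0$, then (3) and Lemma 7.1 (ii) give

$$C^{F'}(\beta,w[a,b])\,\det M(a,b)=\sum_{y\in F'}[\nu\operatorname{adj}M(a,b)]_y\;c(y,(a,b)_y). \tag{7}$$

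The right side is nonnegative for every $b$, including those with $\det M(a,b)=0$. In its $y$th term, the first factor does not depend on the action at $y$ and is affine in each other row of $M(a,b)$. Integrating (7) and using (6), we obtain

$$\mathbb E\,[C^{F'}(\beta,w[g_{F'}])\mid g_F=a]\le\sum_{y\in F'}\frac{[\nu\operatorname{adj}M(a)]_y}{\det M(a)}\int c(y,a')\,w[a]_y(da')=C^{F'}(\beta,w[a]).$$

The last expression is at most $C(\beta,w[a])$.

The expected cost of $g$ before the first time that the state is outside $F'$ is at most $C^{F'}(\beta,w[g_{F'}])$. It increases to $C(\beta,g)$ as $F'$ increases to $\mathbf X$. Monotone convergence proves (5).

(iv) Apply (5) to the two costs of Lemma 3.1. This gives the inequality in both directions. ■

**Remark 3.1** *(Sampling)* Part (ii) is the procedure described in the introduction, and it shows that the order of the states is immaterial. A state may therefore be treated when it is first needed. If $H<\infty$, this takes at most $H$ simulated transitions on average. Neither the costs nor the numerical values of the transition probabilities are used.

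## 4 Non-constrained control: concentration of the cost

Define

$$\sigma^2=\operatorname*{ess\,sup}_{g}\ \sum_{x\in\mathbf X_r}h_w(x)\,h_g(x)\,R(x)^2, \tag{8}$$

where the essential supremum refers to $\gamma_w$.

**Theorem 4.1** *(Hoeffding inequality for the last-exit lottery)*

*(i) In the transient framework, if $\sigma<\infty$, then for all $\theta\ge0$,*

$$\mathbb E\exp\big(\theta\,[C(\beta,g)-C(\beta,w)]\big)\le\exp(\theta^2\sigma^2/2). \tag{9}$$

*(ii) In the Lyapunov framework, if $\sigma<\infty$, then (9) holds for all real $\theta$.*

*(iii) In the bounded framework, $\sigma^2\le\delta HR^2\min(1,\delta|\mathbf X_r|)$. In particular, (1) holds for every $\varepsilon>0$.*

The proof uses an expansion in paths. A *path* is a finite nonempty sequence of states $\eta=(x_1,\dots,x_t)$. We write $x\in\eta$ if $x$ occurs in it. For $c\ge0$ put

$$p_\eta(g)=\beta(x_1)\prod_{s=1}^{t-1}\mathcal P_{x_s\,g(x_s)\,x_{s+1}}\cdot c(x_t,g(x_t)).$$

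Then $C(\beta,g)=\sum_\eta p_\eta(g)$, and $p_\eta(g)$ depends on $g$ only at the states of $\eta$.

**Lemma 4.1** *(Moment recursion)*

*Let $w$ be transient, $c\ge0$ and $m=C(\beta,w)<\infty$. Let $R(\cdot)$ be any finite function with $C(x,u)\le R(x)$ for all $x,u$. For a set $\mathcal S$ of paths, define*

$$\ell(\eta)=\sum_{x\in\mathbf X_r:\ x\in\eta}h_w(x)R(x),\qquad Z=\sum_{\eta\in\mathcal S}p_\eta(g),\qquad W=\sum_{\eta\in\mathcal S}\ell(\eta)\,p_\eta(g).$$

*Then $\mathbb EZ\le m$, and for $k\ge1$,*

$$\mathbb EZ^{k+1}\le m\,\mathbb EZ^k+k\,\mathbb E[WZ^{k-1}]. \tag{10}$$

**Proof:** The first claim follows from (5) with $F$ empty.

Let $F$ be finite. Almost surely $g$ agrees with $w$ outside $\mathbf X_r$, by (4). Hence $w[g_F]$ and $w$ generate the same process until it reaches $F\cap\mathbf X_r$. The expected cost before that time is at most $m$, since $c\ge0$. The set is first reached at $x$ with probability at most $h_w(x)$, and the expected cost from then on is at most $R(x)$. Together with (5), this yields

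$$\mathbb E[Z\mid g_F]\le C(\beta,w[g_F])\le m+\sum_{x\in F\cap\mathbf X_r}h_w(x)R(x). \tag{11}$$

Now fix $\eta_1,\dots,\eta_k\in\mathcal S$, and let $F$ be the set of states that occur in them. The product $p_{\eta_1}\cdots p_{\eta_k}$ is a nonnegative function of $g_F$. The sum in (11) is at most $\ell(\eta_1)+\dots+\ell(\eta_k)$. Therefore

$$\mathbb E\,[Z\,p_{\eta_1}\cdots p_{\eta_k}]\le\Big(m+\sum_{i=1}^k\ell(\eta_i)\Big)\,\mathbb E\,[p_{\eta_1}\cdots p_{\eta_k}].$$

Summing over $\eta_1,\dots,\eta_k\in\mathcal S$ gives (10). All terms are nonnegative, so sums and expectations may be interchanged. ■

**Proof of Theorem 4.1:** (i) Let $\mathcal S$ consist of all paths, so that $Z=C(\beta,g)$. The sum of $p_\eta(g)$ over the paths that contain $x$ is the expected cost from the first visit to $x$ onwards. By the strong Markov property it equals $h_g(x)C(x,g)$. Thus

$$W=\sum_{x\in\mathbf X_r}h_w(x)R(x)\,h_g(x)\,C(x,g)\le\sigma^2\quad\text{a.s.}$$

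By (10), $\mathbb EZ^{k+1}\le m\,\mathbb EZ^k+k\sigma^2\,\mathbb EZ^{k-1}$.

The moments $m_k$ of the normal law with mean $m$ and variance $\sigma^2$ satisfy this recursion with equality, with $m_0=1$ and $m_1=m$. The coefficients are nonnegative, so induction gives $\mathbb EZ^k\le m_k$ for all $k$. For $\theta\ge0$ it follows that

$$\mathbb Ee^{\theta Z}\le\sum_{k\ge0}\frac{\theta^km_k}{k!}=e^{\theta m+\theta^2\sigma^2/2}.$$

(ii) Each of the two costs of Lemma 3.1 satisfies the transient framework, with the function $R(\cdot)$ of the Lyapunov framework. Applying (i) to the first gives (9) for $\theta\ge0$. Applying it to the second gives (9) for $\theta\le0$.

(iii) The sum $\sum_{x\in\mathbf X_r}h_g(x)$ is the expected number of distinct states of $\mathbf X_r$ that $g$ visits. It is at most $H$ times the probability that $g$ reaches $\mathbf X_r$. Almost surely this probability is the same as under $w$, so it is at most $\min(1,\delta|\mathbf X_r|)$. This proves the bound on $\sigma^2$. Inequality (1) follows from (9) and Markov's inequality, with $\theta=\pm\varepsilon/(\delta HR^2)$. ■

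**Remark 4.1** *(Unbounded costs)* The constant $\sigma^2$ can be bounded through linear inequalities. Suppose that $\psi\ge0$ satisfies, for all $x$ and $a$,

$$\psi(x)\ge1\{x\in\mathbf X_r\}\,h_w(x)R(x)^2+\sum_y\mathcal P_{xay}\psi(y).$$

Iterating, and using $h_g(x)\le f(\beta,g;x)$, gives $\sigma^2\le\sum_x\beta(x)\psi(x)$. Thus neither $R(\cdot)$ nor the life time has to be bounded.

## 5 Constrained control: deterministic solutions

We now consider several costs at once. The lottery is the same for all of them. Write $d^0=c$ and $D^0=C$.

**Theorem 5.1** *(One deterministic policy for $K$ constraints)*

*Assume the bounded framework for each of $d^0,\dots,d^K$, with a common bound $R$. Let $w$ be any stationary policy.*

*(i) The mixed policy $\gamma_w$ has the same performance vector as $w$. In particular, if $w$ is optimal for* **COP***, then so is $\gamma_w$.*

*(ii) Let $0<p<1$ and $\varepsilon=R\sqrt{2\delta H\log((2K+2)/p)}$. With probability at least $1-p$,*

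$$|D^k(\beta,g)-D^k(\beta,w)|\le\varepsilon\quad\text{for all }k=0,\dots,K.$$

*If $D^k(\beta,w)\le V_k-\varepsilon$ for $k=1,\dots,K$, then on this event $g$ is feasible for* **COP** *and $C(\beta,g)\le C(\beta,w)+\varepsilon$.*

*(iii) There exists $g\in U_D$ such that*

$$\max_{0\le k\le K}|D^k(\beta,g)-D^k(\beta,w)|\le R\sqrt{2\delta H\min(1,\delta|\mathbf X_r|)\log(2K+2)}.$$

**Proof:** Part (i) is Theorem 3.1 (iv), and (ii) is (1) with a union bound.

For (iii), let $Y$ be the maximum on the left, and put $v=\delta HR^2\min(1,\delta|\mathbf X_r|)$. Jensen's inequality and Theorem 4.1 give, for $\theta>0$,

$$e^{\theta\,\mathbb EY}\le\mathbb Ee^{\theta Y}\le(2K+2)\,e^{\theta^2v/2}.$$

Optimizing over $\theta$ yields $\mathbb EY\le\sqrt{2v\log(2K+2)}$. Some $g$ satisfies $Y\le\mathbb EY$. ■

Part (i) turns a solution of the primal LP into a solution of the second LP of [1], without enumerating $U_D$. In (ii) and (iii) the $K+1$ criteria may refer to different initial distributions, provided that $\delta$ is valid for each of them. When $|\mathbf X_r|\le K$, the bound in (iii) is at most $\delta R\sqrt{2HK\log(2K+2)}$.

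An additive error is of little use for a small budget, such as a bound on the probability of a rare failure. The next result gives a relative error, and it allows infinitely many constraints.

**Theorem 5.2** *(Relative errors and countably many constraints)*

*Assume that $H<\infty$. Let $d^k$, $k\in J$, be a finite or countable family of nonnegative costs with $D^k(x,u)\le R$ for all $k,x,u$, where $0<R<\infty$. Put*

$$v_k=D^k(\beta,w),\qquad b=2\delta HR\log_2(2/\delta).$$

*Let $0<p<1$, and let $s$ be a finite number such that*

$$s\ge\log\frac{|J|}p\qquad\text{or}\qquad s\ge\log\Big(1+\frac{\sum_kv_k}{bp}\Big).$$

*Then, with probability at least $1-p$,*

$$D^k(\beta,g)\le v_k+\sqrt{2b\,v_k\,s}+2bs+\delta R\quad\text{for all }k\in J. \tag{12}$$

**Proof:** Let $n=\lfloor2H\rfloor$, $j=\lfloor\log_2(2/\delta)\rfloor$ and $L=jn$. Markov's inequality gives $P^u_x(T>n)\le H/(n+1)\le1/2$ for all $x,u$. Hence $P^g_\beta(T>L)\le2^{-j}\le\delta$ for all $g\in U_D$.

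Fix $k$ and write $v=v_k$. Apply Lemma 4.1 to $d^k$, with $R(x)\equiv R$ and with $\mathcal S$ the set of paths of at most $L$ states. The expected cost after time $L$ is at most $\delta R$, so

$$D^k(\beta,g)\le Z+\delta R.$$

If $v=0$ then $Z=0$ a.s., and (12) holds for this $k$. Assume that $v>0$.

On $\mathcal S$ we have $\ell(\eta)\le\delta RL\le b$, so $W\le bZ$. By (10),

$$\mathbb EZ^i\le v(v+b)\cdots(v+(i-1)b),\qquad i\ge1.$$

These are the moments of a Gamma law. Consequently, for $0\le\theta<1/b$,

$$\mathbb Ee^{\theta Z}\le(1-b\theta)^{-v/b}\le\exp\Big(\theta v+\frac{\theta^2bv}{2(1-b\theta)}\Big). \tag{13}$$

Take $\theta=y/(1+by)$ with $y=\sqrt{2s/(bv)}$, as in the usual proof of Bernstein's inequality [4]. Markov's inequality gives

$$\mathbb P\big(Z>v+\sqrt{2bvs}+bs\big)\le e^{-s}. \tag{14}$$

A union bound proves the theorem under the first condition on $s$.

For the second condition, we claim that (12) fails for the index $k$ with probability at most $(v/b)/(e^s-1)$. If $v>b$, this follows from (14). If $v\le b$, the first inequality in (13) gives

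$$\mathbb E\big(e^{Z/(2b)}-1\big)\le2^{v/b}-1\le v/b,$$

so that $\mathbb P(Z>2bs)\le(v/b)/(e^s-1)$. This proves the claim. The sum of these bounds over $k$ is at most $p$. ■

For example, one may impose a capacity constraint at every state.

**Corollary 5.1** *(All state occupations)*

*Assume that $H<\infty$, and let $R_0=\sup_{y,u}f(y,u;y)\le H$. With probability at least $1/2$,*

$$f(\beta,g;y)\le2f(\beta,w;y)+5\,\delta HR_0\big(\log_2(2/\delta)\big)^2\quad\text{for all }y\in\mathbf X.$$

**Proof:** Apply Theorem 5.2 to $d^y(x,a)=1\{x=y\}$, with $R=R_0\ge1$ and $p=1/2$. We have $\sum_yv_y\le H$ and $b\ge2\delta H$, so we may take $s=\log(2/\delta)\le0.7\log_2(2/\delta)$. Since $\sqrt{2bv_ys}\le v_y+bs/2$, the right side of (12) is at most $2v_y+\frac52bs+\delta R_0$. This is at most the stated bound. ■

## 6 Sharpness of the bounds

We first show that the choice of the lottery matters.

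**Example 6.1** *(Two lotteries that fail)*

There are $N$ states and $\beta$ is uniform. Action 1 costs one unit; it keeps the state unchanged with probability $\alpha<1$, and otherwise terminates the process. Action 0 is free and terminates the process. Let $w$ use each action with probability $1/2$. Then

$$\delta=1/N,\qquad H=R=\frac1{1-\alpha},\qquad C(\beta,w)=\frac1{2-\alpha}<1.$$

If the actions $g(x)$ are drawn independently from $w_x$, the cost tends in probability to $H/2$ as $N\to\infty$. Independent rounding thus has a large bias, however small $\delta$ is.

Next, put $q=(1-\alpha)/(2-\alpha)$. The lottery that selects action 1 everywhere with probability $q$, and action 0 everywhere otherwise, has the correct mean. But the cost of its outcome is always $0$ or $H$.

The last-exit lottery selects action 1 with probability $q$, independently at each state. ■

**Example 6.2** *(The factor $H$)*

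Let $\mathbf X=\{1,\dots,N\}\times\{1,\dots,H\}$, with $\beta$ uniform on the first layer. In layer $t<H$, the controller freely chooses the next state in layer $t+1$. In layer $H$ it chooses a cost, $0$ or $1$, and the process terminates. Let $w$ choose uniformly everywhere. Then $\delta=1/N$ and $R=1$.

No state can be revisited, so all determinants in (4) equal 1 and $\gamma_w$ is a product measure. Two trajectories of $g$ with independent initial states end at the same state with probability $1-(1-\delta)^H$. Hence, if $\delta H\le1$,

$$\operatorname{Var}C(\beta,g)=\tfrac14\big(1-(1-\delta)^H\big)\ge\delta H/8.$$

The variance is a lower bound for any $\sigma^2$ that satisfies (9) for all real $\theta$. So the parameter $\delta HR^2$ is sharp for $\gamma_w$, up to a numerical constant. ■

The dependence on $\delta$ and $K$ is necessary for every method. The argument is the classical one from discrepancy theory (cf. [19]), and we include it for completeness.

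**Theorem 6.1** *(Lower bound for all deterministic policies)*

*Let $N\ge n\ge j\ge1$ and $K\ge n\,11^j$ be integers. There is an MDP with $H=1$, $R=2$, $K$ costs $d^k$, and a stationary policy $w$ with $\delta=1/N$ and $|\mathbf X_r|=n$, such that every $g\in U_D$ satisfies*

$$\max_k\,[D^k(\beta,g)-D^k(\beta,w)]\ge\delta\sqrt{jn/8}.$$

**Proof:** Take $N$ states, a uniform $\beta$, and termination after one step. At $n$ of the states the actions are $\pm1$, and $w$ chooses them with equal probabilities. The other states have one action.

Among the $n$ states select $j$ disjoint blocks of size $q=\lfloor n/j\rfloor\ge n/(2j)$. Let $d^k(x,a)=\xi_{kx}\,a$ on the blocks, where the $\xi_{kx}$ are independent fair signs, and let $d^k=0$ elsewhere. Then $D^k(\beta,w)=0$.

Fix $g$ and $k$. The sum $S$ of $\xi_{kx}g(x)$ over one block is symmetric, with second moment $q$ and fourth moment at most $3q^2$. By the Paley–Zygmund inequality, $S\ge\sqrt q/2$ with probability at least $3/32>1/11$. Thus, with probability at least $11^{-j}$,

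$$D^k(\beta,g)\ge\delta j\sqrt q/2\ge\delta\sqrt{jn/8}.$$

The probability that for some $g$ this fails for all $k$ is at most $2^n(1-11^{-j})^K\le(2/e)^n<1$. Hence some choice of signs has the required property. ■

Take $n=N\ge11$, $N^2\le K\le e^N$ and $j=\lfloor\log_{11}(K/N)\rfloor$. The lower bound is then a constant multiple of $\sqrt{\delta\log K}$, which matches Theorem 5.1 (iii) for fixed $H$. With $j=1$ and $K=11n$ it is $\delta\sqrt{K/88}$, which matches the bound for few randomizing states up to a factor of order $\sqrt{\log K}$.

Example 6.2 concerns the lottery $\gamma_w$ only. We do not know whether the factor $\sqrt H$ is needed for the *best* stationary-deterministic policy.

## 7 Appendix: substochastic matrices

We write $\operatorname{adj}M$ for the adjugate of $M$. The following facts are standard.

**Lemma 7.1** *(Determinants and first returns)*

*Let $Q$ be a finite substochastic matrix.*

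*(i) $\det(I-Q)\ge0$, and all entries of $\operatorname{adj}(I-Q)$ are nonnegative.*

*(ii) $\det(I-Q)>0$ if and only if $\sum_nQ^n$ converges. In that case the sum is $\operatorname{adj}(I-Q)/\det(I-Q)$, and the series converges also for every principal submatrix of $Q$.*

*(iii) $\det(I-Q)$ is affine in each row of $Q$. Column $y$ of $\operatorname{adj}(I-Q)$ is affine in each row, and does not depend on row $y$.*

*(iv) Split the indices into sets $E$ and $F$, and assume that $\sum_nQ_{EE}^n$ converges. Let $\tilde Q$ be the matrix of first returns to $F$ of the chain $Q$. Then $\det(I-Q)=\det(I-Q_{EE})\det(I-\tilde Q)$.*

**Proof:** For $0\le z<1$, the matrix $I-zQ$ has the nonnegative inverse $\sum_nz^nQ^n$. Its determinant equals 1 at $z=0$ and does not vanish on $[0,1)$. So the determinant is positive and the adjugate is nonnegative there. Letting $z\uparrow1$ gives (i).

If $\det(I-Q)>0$, the same limit shows that $\sum_nQ^n$ converges to the stated matrix. Conversely, a convergent sum is an inverse of $I-Q$. Powers of a principal submatrix are dominated by the corresponding blocks of the powers of $Q$. This proves (ii).

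Part (iii) holds because the $(x,y)$ entry of the adjugate is a signed minor in which row $y$ is deleted.

For (iv), decomposing according to the number of steps spent in $E$ gives

$$\tilde Q=Q_{FF}+Q_{FE}(I-Q_{EE})^{-1}Q_{EF}.$$

Thus $I-\tilde Q$ is the Schur complement of $I-Q_{EE}$ in $I-Q$, and the identity follows. ■
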